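# Keeping Targeted Inference Valid When A CARA RCT Outgrows The Donsker Condition, With An Application To The LASSO Over Arbitrary Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a covariate-adjusted, response-adaptive (CARA) randomized controlled trial (RCT), the targeted minimum loss estimator (TMLE) of the treatment effect fits a response model and evaluates it on the same patients. Zheng, Chambaz and van der Laan (2015) proved that it is asymptotically Gaussian under Donsker-type conditions. For the LASSO, they obtained these conditions by requiring uniformly smooth basis functions.

We show that the same estimator remains valid far outside the Donsker regime, with no sample splitting and no correction. The logistic working model may be the convex hull of an arbitrary bounded dictionary of $d_n$ functions, with $\log d_n=o(n^{1/11})$, provided that its approximation error is $o(1/\sqrt{\log d_n})$ and the conditional variance of the response is bounded below. No smoothness, sparsity, eigenvalue or Gaussian assumption is made, and no rate $o_P(n^{-1/4})$ is asked of the fit. The key step is a decoupling inequality for near-minimizers of a convex empirical risk.

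For arbitrarily mis-specified models, we replace the Donsker condition with a weaker, local one. A counterexample shows that neither this condition nor the one on the approximation error can be relaxed from $o(\cdot)$ to $O(\cdot)$.

## 1 Introduction

### 1.1 Large working models in CARA RCTs

A CARA RCT revises its covariate-dependent randomization scheme as responses accrue. Zheng, Chambaz and van der Laan (2015), henceforth ZCL, learn both the conditional response and the scheme by weighted empirical risk minimization. They then update the final response fit into a TMLE. Their Theorem 1 gives a central limit theorem and Wald intervals.

That theorem requires the entropy integrals of both working models to stay bounded as $n$ grows. This excludes, for instance, an $\ell^1$-ball over a growing number of orthonormal features.

The restriction reflects a real difficulty. Over the convex hull of $d_n$ bounded functions, uniform bounds control the effect of reusing the data only at order $\sqrt{\log(d_n)/n}$, which exceeds the standard error. Localization does not close the gap, because for $d_n\ge n$ the minimax estimation rate over such hulls is $(\log(d_n)/n)^{1/4}$ (Tsybakov, 2003).

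Our main contribution is to show that this effect is nevertheless $o_P(n^{-1/2})$ when the model is approximately correct. The fit is driven by one random vector, the error of the TMLE involves a second one, and the two are nearly uncorrelated. We prove that lack of correlation is enough, even though the dimension may be super-polynomial in $n$ and the fit is a non-smooth, possibly non-unique function of the data.

### 1.2 Literature review

Later studies of full-sample TMLEs under adaptive sampling retain entropy integral conditions (Chambaz, Zheng and van der Laan, 2017; Zhang and van der Laan, 2025, 2026). Shen et al. (2026) treat ridge fits in correctly specified linear models with Gaussian errors.

Another line of work evaluates each patient with a regression trained on other patients, typically earlier ones (Kato et al., 2020; Bibaut et al., 2021a; Cook, Mishler and Ramdas, 2024). Those estimators need no complexity condition on the regression, because they avoid the reuse of data studied here. Their analysis does not apply to the estimator of ZCL.

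For non-adaptive trials, Bloniarz et al. (2016) justify full-sample LASSO adjustment under sparsity $o(\sqrt n/\log d_n)$ and a condition on the design matrix. The result closest to ours is that of Wager et al. (2016). They show that any centered, risk-consistent linear adjustment is valid when the data are Gaussian, using the independence of Gaussian sample means and centered observations. For other distributions they split the sample.

Chen, Syrgkanis and Austern (2022) avoid splitting under leave-one-out stability of order $o(n^{-1/2})$. For least squares, the bias that appears at dimension $\sqrt n$ and the benefit of approximately correct specification are known (Lei and Ding, 2021; Jiang et al., 2023). Su et al. (2023) remove such bias by modifying the estimator. To our knowledge, our result on convex hulls is new even for non-adaptive trials.

Several of our tools are borrowed.

- Recovering a statistic of a minimizer from a perturbed optimal value is standard in universality proofs (Hu and Lu, 2023; Montanari and Saeed, 2022).
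- Entropic smoothing is used by Nesterov (2005) and by Chernozhukov, Chetverikov and Kato (2013). Our leave-one-out identities are approximate versions of that of Stein (1981).
- Lemma 2 combines Maurey's sampling argument (Pisier, 1981) with the antithetic differences of multilevel Monte Carlo (Blanchet and Glynn, 2015).
- The local part of Theorem 1 rests on classical peeling (van de Geer, 2000). Bibaut et al. (2021b) obtain localized rates for adaptively collected data.

### 1.3 Organization of the article

Section 2 describes the procedure and states the main theorem. Section 3 comments on its assumptions, and Section 4 isolates the steps of its proof. Section 5 treats the LASSO and Section 6 the counterexample. Section 7 concludes. Proofs are in the appendix.

## 2 Targeted inference from a CARA RCT with large working models

### 2.1 Data and statistical parameter

Let $(W_i,Y_i(0),Y_i(1),U_i)$, $i\ge1$, be i.i.d. The covariate $W_i$ lies in a measurable space $\mathcal W$, the responses lie in $[0,1]$, and $U_i$ is uniform on $[0,1]$ and independent of the rest. We observe $O_i=(W_i,A_i,Y_i)$, where
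$$A_i=\mathbf 1\{U_i\le g_i(1|W_i)\},\qquad Y_i=Y_i(A_i),$$
and the scheme $g_i$ is a known function of $O_1,\dots,O_{i-1}$. This yields the sampling model of ZCL.

Let $Q_0(a,w)$ and $\sigma_0^2(a,w)$ be the conditional mean and variance of the response. The target is $\psi_0=\Psi(Q_0)$, where $\Psi(Q)=E[Q(1,W)-Q(0,W)]$.

### 2.2 Targeted adaptive sampling and inference

Fix a reference scheme $g^r$ and deterministic working models $\mathcal Q_n$ and $\mathcal G_n$. All schemes and all elements of $\mathcal Q_n$ take values in $[c_0,1-c_0]$ for a fixed $c_0>0$. The loss $L$ is either the squared loss or
$$L^{\rm kl}(Q)(O)=-Y\log Q(A,W)-(1-Y)\log(1-Q(A,W)).$$
The response is estimated by
$$Q_n\in\arg\min_{Q\in\mathcal Q_n}\sum_{i<n}\frac{g^r(A_i|W_i)}{g_i(A_i|W_i)}L(Q)(O_i).\tag{1}$$
The design of ZCL starts from $g_1\equiv1/2$ and sets
$$g_n\in\arg\min_{g\in\mathcal G_n}\sum_{i<n}\frac{(Y_i-Q_n(A_i,W_i))^2}{g(A_i|W_i)\,g_i(A_i|W_i)}.\tag{2}$$
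Theorem 1 covers other designs too, so (2) is assumed only where stated.

Put $H(g)(a,w)=(2a-1)/g(a|w)$, $H_i=H(g_i)(A_i,W_i)$ and
$$F(Q,g,\epsilon)=\operatorname{expit}\{\operatorname{logit}Q+\epsilon H(g)\}.$$
Let $\tilde g_n$ be either $g_n$, as in ZCL, or $g^r$. Given a closed interval $\mathcal E$, possibly $\mathbb R$, with $0$ in its interior, define
$$\epsilon_n\in\arg\min_{\epsilon\in\mathcal E}\sum_{i\le n}\frac{\tilde g_n(A_i|W_i)}{g_i(A_i|W_i)}L^{\rm kl}\big(F(Q_n,\tilde g_n,\epsilon)\big)(O_i)\tag{3}$$
and $Q_n^*=F(Q_n,\tilde g_n,\epsilon_n)$. The TMLE and its variance estimator are
$$\psi_n^*=\frac1n\sum_{i\le n}\{Q_n^*(1,W_i)-Q_n^*(0,W_i)\},$$
$$\Sigma_n=\frac1n\sum_{i\le n}\big\{H_i(Y_i-Q_n^*(A_i,W_i))+Q_n^*(1,W_i)-Q_n^*(0,W_i)-\psi_n^*\big\}^2 .$$
We assume that minimizers over the working models exist, and that minimizers and suprema are measurable. If (3) has no minimizer, set $\epsilon_n=0$.

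### 2.3 Further notation

We write $\lesssim$ for inequality up to a constant that does not depend on $n$. A function $u$ of $(a,w)$ is identified with $w\mapsto(u(0,w),u(1,w))$. For vector-valued $u$, set
$$\|u\|^2=E|u(W)|^2,\qquad\|u\|_n^2=\frac1n\sum_{i\le n}|u(W_i)|^2.$$
Let $N(\varepsilon,\mathcal F)$ be the bracketing number for $\|\cdot\|$, and put $J(\delta,\mathcal F)=\int_0^\delta\sqrt{1+\log N(\varepsilon,\mathcal F)}\,d\varepsilon$.

For $\ell\ge1$, an **$\ell$-hull** is the convex hull of at most $e^\ell$ deterministic functions, called its dictionary, all bounded by a constant that does not depend on $n$.

Let $R(Q)$ be the mean of $L(Q)(O)$ under the scheme $g^r$, and let $Q_{n,0}$ minimize $R$ over $\mathcal Q_n$. For $k\ge0$, define
$$\mathcal Q_n^k=\{Q\in\mathcal Q_n:R(Q)-R(Q_{n,0})\le2^k/\sqrt n\},\qquad \delta_{n,k}=\frac{2^{k/2}}{n^{1/4}}\vee\sup_{Q\in\mathcal Q_n^k}\|Q-Q_{n,0}\|.$$
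The local complexity of $\mathcal Q_n$ is
$$\Gamma_n=\sum_{k\ge0}2^{-k}J(\delta_{n,k},\mathcal Q_n^k).$$
Finally, let $D_i(Q)=H_i(Y_i-Q(A_i,W_i))+Q(1,W_i)-Q(0,W_i)-\psi_0$.

### 2.4 Asymptotics

*Non-degeneracy and limits.*

**B1.** $\|\sigma_0\|>0$.

**B2.** For some deterministic $\bar Q$ and $\bar g$, $\|Q_{n,0}-\bar Q\|\to0$ and $\|g_n-\bar g\|=o_P(1)$.

Let $\tilde g$ be the limit of $\tilde g_n$. The map $\epsilon\mapsto\Psi(F(\bar Q,\tilde g,\epsilon))$ increases continuously and strictly from $-1$ to $1$. It therefore equals $\psi_0$ at a unique $\epsilon_0$. Put $\bar Q^*=F(\bar Q,\tilde g,\epsilon_0)$.

**B3.** $\epsilon_0$ is interior to $\mathcal E$.

*Convex hulls of large dictionaries.*

**H1.** $L=L^{\rm kl}$, $\inf\sigma_0^2>0$, and $\operatorname{logit}\mathcal Q_n$ is an $\ell_n$-hull with $\ell_n=o(n^{1/11})$. If $\tilde g_n=g_n$, then $\operatorname{logit}g_n$ also lies in an $\ell_n$-hull.

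**H2.** For some deterministic schemes $g_{i,0}$, $\ n^{-1}\sum_{i\le n}E\|g_i-g_{i,0}\|=o(\ell_n^{-2})$.

**H3.** $\sqrt{\ell_n}\,\|Q_{n,0}-Q_0\|\to0$.

*General, possibly mis-specified models.*

**L1.** $\Gamma_n\to0$.

**L2.** If $\tilde g_n=g_n$, then $g_n\in\mathcal G_n$ and $J(\delta_n,\mathcal G_n)\to0$ for every sequence $\delta_n\to0$.

**Theorem 1** (targeted inference beyond the Donsker regime)**.** *Assume B1–B3, and either H1–H3 or L1–L2. Then*
$$\psi_n^*-\psi_0=\frac1n\sum_{i\le n}D_i(\bar Q^*)+o_P(n^{-1/2}).$$
*Moreover, $\Sigma_n\to\Sigma_0>0$ in probability, where $\Sigma_0$ is the variance of $D_i(\bar Q^*)$ when $g_i=\bar g$, and*
$$\sqrt{n/\Sigma_n}\,(\psi_n^*-\psi_0)\rightsquigarrow N(0,1).$$
*Under H1–H3, $\bar Q^*=Q_0$, so $\Sigma_0$ is the efficiency bound for the scheme $\bar g$.*

## 3 Comments on Section 2

### 3.1 On the assumptions for convex hulls

Nothing is assumed about the dictionary beyond its size and boundedness. Its elements may be discontinuous or collinear, and they may change with $n$. The conclusion holds for every minimizer in (1).

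H2 is automatic for a non-adaptive trial. Section 5 shows that both B2 and H2 are automatic for the design (2) with nested LASSO models. Under H3, $\epsilon_0=0$ and B3 holds.

### 3.2 On the relation to the theorem of ZCL

For the two losses proposed by ZCL, Theorem 1 contains their central limit theorem. Their A1 gives B1. Their A2 makes $Q_{n,0}$ eventually constant, and with their Proposition 2 it gives B2. We read their A4 as B3, since their proof uses the first-order conditions at $\epsilon_0$ and $\epsilon_n$. Their A6\* is L2, which is void when $\tilde g_n=g^r$.

It remains to check L1. The separation in their A2 gives $\delta_{n,k}\to0$ for each $k$, so each term of $\Gamma_n$ vanishes by their A5\*. By their Lemma 12, A5\* also gives $J(\delta_{n,k},\mathcal Q_n)\lesssim2^{k/2}$ for large $n$, uniformly in $k$. Dominated convergence yields $\Gamma_n\to0$.

## 4 Building blocks of Theorem 1

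For a function $u$ of $(a,w)$, let
$$\xi_i(u)=H_i\,u(A_i,W_i)-u(1,W_i)+u(0,W_i),\qquad\mathbb D(u)=\sum_{i\le n}\xi_i(u).$$
For deterministic $u$, $\mathbb D(u)$ is a sum of martingale differences with variance $\lesssim n\|u\|^2$. It measures the chance imbalance of the randomization along $u$.

**Proposition 1** (reduction to the imbalance)**.** *Assume B1–B3 and*
$$\|Q_n-\bar Q\|_n+\|\tilde g_n-\tilde g\|_n=o_P(1).\tag{4}$$
*Then $\epsilon_n\to\epsilon_0$ and $\Sigma_n\to\Sigma_0>0$ in probability, and $n^{-1/2}\sum_iD_i(\bar Q^*)\rightsquigarrow N(0,\Sigma_0)$. With probability tending to one,*
$$n(\psi_n^*-\psi_0)=\sum_{i\le n}D_i(\bar Q^*)-\mathbb D(Q_n^*-\bar Q^*).\tag{5}$$

**Proposition 2** (locally small models)**.** *Under B1–B3 and L1–L2, (4) holds and $\mathbb D(Q_n^*-\bar Q^*)=o_P(\sqrt n)$.*

Now suppose that $\operatorname{logit}\mathcal Q_n$ has dictionary $\phi_1,\dots,\phi_d$. Let $\Delta$ be the probability simplex in $\mathbb R^d$. Set
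$$f_{n,0}=\operatorname{logit}Q_{n,0},\qquad u_j=\phi_j-f_{n,0},\qquad u_\beta=\sum_j\beta_ju_j,$$
$$K(\beta)=R(\operatorname{expit}(f_{n,0}+u_\beta))-R(Q_{n,0}).$$
Choose $\beta_n\in\Delta$ with $Q_n=\operatorname{expit}(f_{n,0}+u_{\beta_n})$. Let $X_i$ be the vector
$$\frac{g^r(A_i|W_i)}{g_i(A_i|W_i)}\,(Y_i-Q_{n,0}(A_i,W_i))\,\big(u_j(A_i,W_i)\big)_{j\le d}$$
minus its conditional mean given the past, which is deterministic. Let
$$T_i=\big(\xi_i(Q_{n,0}(1-Q_{n,0})u_j)\big)_{j\le d},\qquad S=\sum_{i\le n}X_i,\qquad T=\sum_{i\le n}T_i.$$
For $s\in\mathbb R^d$ and $\beta\in\Delta$, define the optimality gap
$$\operatorname{gap}_s(\beta)=\max_{\beta'\in\Delta}\{\langle s,\beta'\rangle-nK(\beta')\}-\{\langle s,\beta\rangle-nK(\beta)\}.\tag{6}$$

**Proposition 3** (linearization)**.** *Assume B1–B3, H1 and $\sqrt{\ell_n}\,|\Psi(Q_{n,0})-\psi_0|\to0$. Then (4) holds,*
$$\operatorname{gap}_S(\beta_n)=o_P(\sqrt{n/\ell_n})\quad\text{and}\quad\mathbb D(Q_n^*-\bar Q^*)=\langle T,\beta_n\rangle+o_P(\sqrt n).$$

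The next result is the core of the argument. It is stated for an abstract function $K$ and abstract vectors. Condition (a) is a form of the generalized self-concordance of Bach (2010).

**Proposition 4** (decoupling)**.** *Let $1\vee\log d\le\ell\le n$. Let $K:\mathbb R^d\to\mathbb R$ be convex and $C^3$, with $\min_\Delta K=0$. Let $(X_i,X_i')$, $i\le n$, be independent pairs of centered random vectors. Suppose that, for all $i$, $j$, $\beta\in\Delta$ and $u,v\in\mathbb R^d$:*

*(a) $\partial^2_{jj}K(\beta)\le C_0$ and $|\nabla^3K(\beta)[u,v,v]|\le C_0\|u\|_1\,v^\top\nabla^2K(\beta)v$;*

*(b) $\|X_i\|_\infty\vee\|X_i'\|_\infty\le C_0$ and $E\langle X_i,\beta\rangle^2\le C_0K(\beta)$;*

*(c) $E[X_i'X_i^\top]=0$ and $E\langle X_i',v\rangle^2\le C_0E\langle X_i,v\rangle^2$.*

*Put $S=\sum_iX_i$ and $S'=\sum_iX_i'$. For $t\in[1/n,1]$, with a constant depending only on $C_0$,*
$$E\sup_{\beta\in\Delta}\Big\{|\langle S',\beta\rangle|-\frac{\operatorname{gap}_S(\beta)}t\Big\}\lesssim t\sqrt{n\ell}+n^{1/3}\ell\,t^{-5/3}.\tag{7}$$
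*In particular, if $\ell=o(n^{1/11})$, every random $\beta_n\in\Delta$ with $\operatorname{gap}_S(\beta_n)=o_P(\sqrt{n/\ell})$ satisfies $\langle S',\beta_n\rangle=o_P(\sqrt n)$.*

The bound holds for all near-maximizers at once, so $\beta_n$ may depend on the data in any way. This is what lets us apply it to an adaptive trial.

## 5 Example: targeted LASSO-based CARA RCT with arbitrary dictionaries

An $\ell^1$-ball of radius $M$ over bounded features $e_j$ is the convex hull of the functions $\pm Me_j$. The following result thus covers the LASSO models of ZCL, with no smoothness condition on the features.

**Corollary 1.** *Let $\operatorname{logit}\mathcal Q_n$ and $\operatorname{logit}\mathcal G_n$ be non-decreasing sequences of $\ell_n$-hulls, with $\ell_n=o(n^{1/11})$ non-decreasing. Use the loss $L^{\rm kl}$ and the design (2), and assume $\inf\sigma_0^2>0$. Then B1, B2, H1 and H2 hold. In particular, the design converges. The conclusions of Theorem 1 hold in each of the following cases.*

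*(i) $\sqrt{\ell_n}\,\inf_{Q\in\mathcal Q_n}\|Q-Q_0\|\to0$. In this case $\bar g$ minimizes the efficiency bound over the closure of $\bigcup_n\mathcal G_n$.*

*(ii) B3 and L2 hold, and the dictionary of $\operatorname{logit}\mathcal Q_n$ has $o(\sqrt n/\log n)$ elements.*

*(iii) B3 and L2 hold, $W$ has a positive density on $[0,1]^p$, and $Q_0(a,\cdot)$ is Hölder continuous of some positive order. For a fixed $M>0$ and some $m_n\uparrow\infty$ with $\ell_n=O(\log m_n)$,*
$$\operatorname{logit}\mathcal Q_n=\Big\{(a,w)\mapsto\sum_{k\in\{0,\dots,m_n\}^p}\theta_{a,k}\prod_{l\le p}\cos(\pi k_lw_l):\ \|\theta\|_1\le M\Big\}.$$

B3 and L2 are automatic if $\mathcal E=\mathbb R$ and $\tilde g_n=g^r$. Cases (ii) and (iii) allow any degree of mis-specification. In (iii) the cosines are not damped, and there may be super-polynomially many of them.

## 6 Counterexample: sharpness of H3 and L1

Let $W$ be uniform on $[0,1]$. Let $Y$ be uniform on $[0.5,0.7]$ and independent of $(A,W)$. Take $g_i=g^r\equiv1/2$, $\mathcal G_n=\{g^r\}$ and $L=L^{\rm kl}$. Let $\chi_1,\chi_2,\dots$ be the non-constant Walsh functions in Paley order. For a convergent sequence $\rho_n\in(0,0.1]$ and $m_n\le n$, set
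$$\operatorname{logit}\mathcal Q_n=\Big\{(a,w)\mapsto\operatorname{logit}(0.6-\rho_n)+a\sum_{j\le m_n}\theta_j\chi_j(w):\ \|\theta\|_1\le1\Big\}.$$

**Theorem 2.** *In this trial B1–B3, H1, H2 and L2 hold, with $\ell_n=\log(2n)$. Moreover, $\Sigma_n\to\Sigma_0$ in probability and*
$$\sqrt n(\psi_n^*-\psi_0)=G_n-B_n,\qquad G_n\rightsquigarrow N(0,\Sigma_0),$$
*where the following bounds hold with absolute constants $c,C>0$.*

*(i) If $m_n=n$, then $B_n\ge c\sqrt{\ell_n}\,\|Q_{n,0}-Q_0\|-o_P(1)$. Hence the studentized TMLE converges in law to $N(0,1)$ if and only if H3 holds. If $\rho_n\equiv0.1$, the coverage of the Wald interval tends to zero.*

*(ii) If $\rho_n\equiv0.1$ and $m_n=\lceil\kappa\sqrt n\rceil$ with $\kappa\in(0,1]$, then $\limsup\Gamma_n\le C\sqrt\kappa$ and $B_n\ge c\kappa-o_P(1)$. Hence no positive bound on $\limsup\Gamma_n$ can replace L1.*

## 7 Discussion

For convex hulls of the sizes considered here, the effect of reusing the data is controlled by the product of the approximation error and $\sqrt{\log d_n}$. When this product vanishes, the original procedure of ZCL is valid with any bounded dictionary. When it does not, the procedure can fail, even in a balanced non-adaptive trial.

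Two limitations remain. The exponent $1/11$ comes from the smoothing in Proposition 4, and we do not claim that it is optimal. Also, as in ZCL, the $\ell^1$-radius is bounded and deterministic, so cross-validated radii are not covered.

## A Appendix

"Adapted" and $E_{i-1}$ refer to the filtration generated by the i.i.d. vectors of Section 2.1. Let $B$ be a fixed compact box of fixed dimension. A **regular process** is a map defined on functions $f:\mathcal W\to B$ by
$$\mathbb N(f)=\sum_{i\le n}\{\varphi_i(f(W_i))-E_{i-1}\varphi_i(f(W_i))\}.$$
Here $(\varphi_i)$ is an adapted sequence of random $C^2$ functions on $B$. They may depend on $n$, but they and their first two derivatives are bounded by a constant. A random $f$ is substituted only after the conditional expectations are computed.

The processes $\mathbb D$ and $\mathbb D\circ F$ are regular, with $\epsilon$ bounded and viewed as a constant function. So is $f\mapsto n(\|f-h\|_n^2-\|f-h\|^2)$ for bounded deterministic $h$. The criterion in (1) equals $(n-1)R(Q)+\mathbb L(Q)$, where $\mathbb L$ is regular both in $Q$ and in $\operatorname{logit}Q$.

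We abbreviate "with probability tending to one" to w.h.p. Lemmas 1–4 are stated and proved in Section A.2.

### A.1 Main proofs

*Proof of Proposition 1.* The derivative of the criterion in (3) is $-nZ_n(\epsilon)$, where
$$Z_n(\epsilon)=\frac1n\sum_{i\le n}H_i\{Y_i-F(Q_n,\tilde g_n,\epsilon)(A_i,W_i)\}.$$
The function $Z_n$ is continuous and strictly decreasing. For fixed $\epsilon$, (4) and the martingale law of large numbers give
$$Z_n(\epsilon)=\psi_0-\Psi(F(\bar Q,\tilde g,\epsilon))+o_P(1).$$
By B3, $\epsilon_n\to\epsilon_0$ in probability and $Z_n(\epsilon_n)=0$ w.h.p. On that event, $n(\psi_n^*-\psi_0)=\sum_iD_i(Q_n^*)$. Since $D_i(Q+u)=D_i(Q)-\xi_i(u)$, this is (5).

The $D_i(\bar Q^*)$ are bounded martingale differences, and
$$|E_{i-1}D_i(\bar Q^*)^2-\Sigma_0|\lesssim\|g_i-\bar g\|.$$
The right side tends to zero in mean, and $\Sigma_0\ge\|\sigma_0\|^2>0$. The martingale central limit theorem gives the stated limit law, and $n^{-1}\sum_iD_i(\bar Q^*)^2\to\Sigma_0$ in probability.

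Finally, $\|Q_n^*-\bar Q^*\|_n=o_P(1)$. Hence $\psi_n^*\to\psi_0$ by (5), and then $\Sigma_n\to\Sigma_0$, both in probability. □

*Proof of Proposition 2.* Once $\Gamma_n\le1$, we have $J(\delta_{n,k},\mathcal Q_n^k)\le2^k\le\sqrt n\,\delta_{n,k}^2$, so Lemma 3 applies for every $k$. If $Q_n\in\mathcal Q_n^k\setminus\mathcal Q_n^{k-1}$ with $k\ge1$, then
$$\sup_{Q\in\mathcal Q_n^k}|\mathbb L(Q)-\mathbb L(Q_{n,0})|\ge(n-1)2^{k-1}/\sqrt n .$$
Markov's inequality and a sum over $k$ give $P(Q_n\notin\mathcal Q_n^0)\lesssim\Gamma_n$.

Let $\mathcal T_n=(\mathcal G_n\cup\{\tilde g\})\times[\epsilon_0-1,\epsilon_0+1]$, omitting $\mathcal G_n$ if $\tilde g_n=g^r$. By L2, $J(\delta_n,\mathcal T_n)\to0$ whenever $\delta_n\to0$. Let $\mathbb N$ be regular and let $\epsilon_n'\to\epsilon_0$ in probability.

Apply Lemma 3 to $\mathcal Q_n^0\times\mathcal T_n$ with radius $\delta_{n,0}\in[n^{-1/4},\Gamma_n]$. Apply it again to $\{Q_{n,0}\}\times\mathcal T_n$, with a radius at least $n^{-1/4}$ that vanishes slowly enough to exceed $\|\tilde g_n-\tilde g\|+|\epsilon_n'-\epsilon_0|$ w.h.p. Both entropy integrals vanish, so
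$$\mathbb N(Q_n,\tilde g_n,\epsilon_n')=\mathbb N(Q_{n,0},\tilde g_n,\epsilon_n')+o_P(\sqrt n)=\mathbb N(Q_{n,0},\tilde g,\epsilon_0)+o_P(\sqrt n).$$

First take for $\mathbb N$ the centered version of $n\|(Q,g)-(Q_{n,0},\tilde g)\|_n^2$. Together with B2, this proves (4), so $\epsilon_n\to\epsilon_0$ by Proposition 1. Then take $\mathbb N=\mathbb D\circ F$ and $\epsilon_n'=\epsilon_n$. The remaining term $\mathbb D(F(Q_{n,0},\tilde g,\epsilon_0)-\bar Q^*)$ has variance $o(n)$ by B2. □

*Proof of Proposition 3.* Write $\ell=\ell_n$ and $r=(\ell/n)^{1/4}$. By H1, $\ell^2r\to0$. Lemma 4 gives $\|u_{\beta_n}\|=O_P(r)$. By Lemma 2(i), empirical and true squared distances to $\bar Q$, or to $\tilde g$, differ by $O_P(r^2)$ uniformly over the relevant hull. This proves (4).

*The gap.* Let $\beta_n'$ attain the maximum in (6) for $s=S$. Comparison with a zero of $K$ gives $nK(\beta_n')\le2\|S\|_\infty$. By Lemmas 1 and 4, $\|u_{\beta_n'}\|=O_P(r)$.

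With $b(x)=\log(1+e^x)$, we have $L^{\rm kl}(\operatorname{expit}f)=b(f)-Yf$. Expand $b$ at $f_{n,0}$. The criterion in (1), minus its value at $Q_{n,0}$, equals
$$nK(\beta)-\langle S,\beta\rangle+\mathbb N(u_\beta)+O(1).$$
Here $O(1)$ accounts for observation $n$. The process $\mathbb N$ is built from the Taylor remainder, so it is regular with $|\varphi_i(x)|\lesssim|x|^2$. Lemma 2(ii), with $\delta$ a large multiple of $r$, shows that $\mathbb N(u_{\beta_n})$ and $\mathbb N(u_{\beta_n'})$ are $O_P(\sqrt{n\ell r})$. Since $\beta_n$ minimizes the criterion,
$$\operatorname{gap}_S(\beta_n)=O_P(\sqrt{n\ell r})=o_P(\sqrt{n/\ell}).$$

*The imbalance.* The same lemma, applied to the Taylor remainder of expit, gives
$$\mathbb D(Q_n-Q_{n,0})=\langle T,\beta_n\rangle+O_P(\sqrt{n\ell r}).$$
Since $\Psi(\bar Q)=\psi_0$, we have $\epsilon_0=0$ and $\bar Q^*=\bar Q$. By B2, $\mathbb D(Q_{n,0}-\bar Q)=o_P(\sqrt n)$.

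It remains to bound $\mathbb D(Q_n^*-Q_n)$. On $[-1,1]$ we have $-Z_n'\gtrsim1$, so $|\epsilon_n|\lesssim|Z_n(0)|$ w.h.p. By Lemma 2(i),
$$Z_n(0)=\psi_0-\Psi(Q_n)+O_P(r^2)=\psi_0-\Psi(Q_{n,0})+O_P(r)=o_P(\ell^{-1/2}).$$
The product of two $\ell$-hulls and $[-1,1]$ is a $3\ell$-hull. Another use of Lemma 2(i) gives, w.h.p.,
$$|\mathbb D(Q_n^*-Q_n)|\le|\epsilon_n|\sup_{|\epsilon|\le1}|\mathbb D(\partial_\epsilon F(Q_n,\tilde g_n,\epsilon))|=|\epsilon_n|\,O_P(\sqrt{n\ell})=o_P(\sqrt n).\qquad\square$$

*Proof of Proposition 4.* By Lemma 1, $E\|S\|_\infty+E\|S'\|_\infty\lesssim\sqrt{n\ell}$. This proves (7) when $t$ exceeds any fixed positive constant, so we may assume that $t$ is small.

Put $\tau=(n/t^2)^{1/3}$. Then $\tau\in[n^{1/3},n]$ and $\sqrt n\,\tau^{-3/2}=t$. Define
$$\Phi(s)=\max_{\beta\in\Delta}\Big\{\langle s,\beta\rangle-nK(\beta)-\tau\sum_j\beta_j\log(d\beta_j)\Big\}.$$
The entropy penalty lies in $[0,\tau\ell]$. The maximizer $\beta(s)$ is unique and has positive coordinates. It is characterized in $\Delta$ by
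$$s-n\nabla K(\beta)-\tau\log\beta\in\mathbb R\mathbf 1.$$
It is $C^1$ by the implicit function theorem, and $\nabla\Phi(s)=\beta(s)$. Write $\mathcal H=\nabla^2\Phi$.

*Step 1: one observation barely changes $\mathcal H$.* Let
$$G(s)=n\nabla^2K(\beta(s))+\tau\operatorname{diag}(1/\beta_j(s)).$$
Differentiate the characterization of $\beta(s)$ in a direction $z$. The derivative $u=\mathcal H(s)z$ satisfies $G(s)u=z-\mu\mathbf 1$ and $\mathbf 1^\top u=0$, for some scalar $\mu$. Therefore
$$z^\top\mathcal H(s)z=u^\top G(s)u=\max_{\mathbf 1^\top v=0}\{2\langle z,v\rangle-v^\top G(s)v\}.\tag{8}$$

Now let $\|z\|_\infty\le2C_0$. By Cauchy–Schwarz,
$$\tau\|u\|_1^2\le\tau\sum_j\frac{u_j^2}{\beta_j}\le u^\top Gu=\langle z,u\rangle\le2C_0\|u\|_1 .$$
Hence $\|u\|_1\lesssim1/\tau$ and
$$z^\top\mathcal H(s)z=u^\top Gu\lesssim1/\tau.\tag{9}$$

Put $y=z-n\nabla^2K\,u$. By (a) and Cauchy–Schwarz for the form $n\nabla^2K$,
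$$|y_j|\le2C_0+\sqrt{nC_0}\,\sqrt{u^\top Gu}\lesssim\sqrt{n/\tau}.$$
We have $\tau u_j/\beta_j=y_j-\mu$. Multiplying by $\beta_j$ and summing gives $\mu=\sum_j\beta_jy_j$. Thus
$$\max_j|u_j|/\beta_j\lesssim\sqrt n\,\tau^{-3/2}=t,\qquad\text{and so}\qquad\|u\|_1\lesssim t.$$

These two bounds control the variation of the two parts of $G$. With (a), they show that the derivative of $v^\top G(s)v$ in the direction $z$ is at most $Ct\,v^\top G(s)v$ in absolute value, for all $s$ and $v$. Integrating gives
$$e^{-Ct}G(s)\preceq G(s+z)\preceq e^{Ct}G(s).$$
By (8), the same inequalities hold for $\mathcal H$. Polarization then gives, for all $x$ and $x'$,
$$|x^\top\{\mathcal H(s+z)-\mathcal H(s)\}x'|\lesssim t\,\{x^\top\mathcal H(s)x+x'^\top\mathcal H(s)x'\}.\tag{10}$$

*Step 2: the mean of $\Phi$ is nearly flat in the direction $S'$.* Fix $|\lambda|\le t$. Put
$$Z_i=X_i+\lambda X_i',\qquad Z=\sum_iZ_i,\qquad\mathcal H_i=\mathcal H(Z-Z_i),\qquad h_i=E[X_i^\top\mathcal H_iX_i].$$
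The matrix $\mathcal H_i$ is positive semidefinite and independent of $(X_i,X_i')$. So (c) gives
$$E[X_i'^\top\mathcal H_iX_i]=0,\qquad E[X_i'^\top\mathcal H_iX_i']\le C_0h_i.$$

Let $V_i$ be $X_i$ or $X_i'$. It is centered and independent of $\beta(Z-Z_i)$. By (10),
$$E\langle V_i,\beta(Z)\rangle=E\int_0^1V_i^\top\mathcal H(Z-Z_i+xZ_i)Z_i\,dx=E[V_i^\top\mathcal H_iZ_i]+O(th_i).$$
For $V_i=X_i$, the right side is $h_i(1+O(t))$. Since $t$ is small,
$$\sum_ih_i\le2E\langle S,\beta(Z)\rangle\le2E\|S\|_\infty\lesssim\sqrt{n\ell}.$$
For $V_i=X_i'$, the right side is $O(th_i)$. Consequently
$$\Big|\frac{d}{d\lambda}E\Phi(S+\lambda S')\Big|=|E\langle S',\beta(Z)\rangle|\lesssim t\sqrt{n\ell}.$$
Integrating over $\lambda$ gives
$$|E\Phi(S\pm tS')-E\Phi(S)|\lesssim t^2\sqrt{n\ell}.\tag{11}$$

*Step 3: concentration.* By (9),
$$\Phi(Z)-\Phi(Z-Z_i)=\langle Z_i,\beta(Z-Z_i)\rangle+O(1/\tau).$$
Comparison with a zero of $K$ gives $nK(\beta(s))\le2\|s\|_\infty+\tau\ell$. The Efron–Stein inequality, with (b) and (c), yields
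$$\operatorname{Var}\Phi(Z)\lesssim\sum_iEK(\beta(Z-Z_i))+\frac n{\tau^2}\lesssim\sqrt{n\ell}+\tau\ell+\frac n{\tau^2}\lesssim(\tau\ell)^2.\tag{12}$$
The last step uses $\tau\ge n^{1/3}$.

*Step 4: conclusion.* For every $\beta\in\Delta$,
$$\Phi(S\pm tS')\ge\langle S\pm tS',\beta\rangle-nK(\beta)-\tau\ell\ge\Phi(S)-\operatorname{gap}_S(\beta)-\tau\ell\pm t\langle S',\beta\rangle .$$
So the supremum in (7) is at most
$$t^{-1}\Big\{\tau\ell+\max_\pm|\Phi(S\pm tS')-\Phi(S)|\Big\}.$$
By (11) and (12), its mean is $\lesssim t\sqrt{n\ell}+\tau\ell/t$. This is (7).

For the last claim, take $t=\theta/\sqrt\ell$ with $\theta\in(0,1)$ fixed. The bound becomes
$$\theta\sqrt n+\theta^{-5/3}n^{1/3}\ell^{11/6}=(\theta+o(1))\sqrt n,$$
and $\operatorname{gap}_S(\beta_n)/t=o_P(\sqrt n)$. The supremum in (7) is non-negative, so Markov's inequality applies. Let $n\to\infty$ and then $\theta\to0$. □

*Proof of Theorem 1.* Under L1–L2, combine Propositions 1 and 2. Under H1–H3, Proposition 3 applies, and by Proposition 1 it suffices to prove $\langle T,\beta_n\rangle=o_P(\sqrt n)$.

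*Removing the adaptivity.* Let $A_i^\circ=\mathbf 1\{U_i\le g_{i,0}(1|W_i)\}$ and $Y_i^\circ=Y_i(A_i^\circ)$. Define $X_i^\circ,T_i^\circ,S^\circ,T^\circ$ by substituting $(g_{i,0},A_i^\circ,Y_i^\circ)$ for $(g_i,A_i,Y_i)$. The pairs $(X_i^\circ,T_i^\circ)$ are independent.

Both $X_i-X_i^\circ$ and $T_i-T_i^\circ$ are martingale differences. Their coordinates are bounded by a constant times
$$\mathbf 1\{A_i\ne A_i^\circ\}+|g_i-g_{i,0}|(1|W_i),$$
whose second moment is $\lesssim E\|g_i-g_{i,0}\|$. By Lemma 1 and H2,
$$E\|S-S^\circ\|_\infty+E\|T-T^\circ\|_\infty=o(\sqrt{n/\ell_n}).$$
Since $|\operatorname{gap}_S-\operatorname{gap}_{S^\circ}|\le2\|S-S^\circ\|_\infty$, we get $\operatorname{gap}_{S^\circ}(\beta_n)=o_P(\sqrt{n/\ell_n})$.

*Removing the correlation.* With all functions evaluated at $(A_i^\circ,W_i)$, set
$$\omega_i=\frac{(Q_0-Q_{n,0})(Y_i^\circ-Q_0)}{\sigma_0^2},\qquad X_i'=(1-\omega_i)T_i^\circ .$$
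The variable $\omega_i$ is bounded, and
$$E[\omega_i\mid A_i^\circ,W_i]=0,\qquad E[(1-\omega_i)(Y_i^\circ-Q_{n,0})\mid A_i^\circ,W_i]=0.$$
The vector $T_i^\circ$ is a centered function of $(A_i^\circ,W_i)$. It follows that $X_i'$ is centered and $E[X_i'X_i^{\circ\top}]=0$.

Because $\inf\sigma_0^2>0$, for every $v\in\mathbb R^d$,
$$E\langle X_i',v\rangle^2\lesssim\|u_v\|^2\lesssim E\operatorname{Var}(\langle X_i^\circ,v\rangle\mid A_i^\circ,W_i)\le E\langle X_i^\circ,v\rangle^2\lesssim\|u_v\|^2 .$$
With Lemma 4, this verifies (b) and (c) of Proposition 4 for $(X_i^\circ,X_i')$. Condition (a) follows from $|b'''|\le b''\le1/4$ and the boundedness of the $u_j$. Hence $\langle\sum_iX_i',\beta_n\rangle=o_P(\sqrt n)$.

Finally, Lemma 1 and H3 give
$$E\Big\|\sum_i\omega_iT_i^\circ\Big\|_\infty\lesssim\sqrt{n\ell_n}\,\|Q_0-Q_{n,0}\|=o(\sqrt n).$$
Since $T=\sum_iX_i'+\sum_i\omega_iT_i^\circ+(T-T^\circ)$, the proof is complete. □

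*Proof of Corollary 1.* B1 and H1 are immediate.

*The design.* Write $\gamma=\operatorname{logit}g(1|\cdot)$ and $s_Q=\sigma_0^2+(Q_0-Q)^2$, and put
$$V(Q,\gamma)=E\big[s_Q(1,W)(1+e^{-\gamma(W)})+s_Q(0,W)(1+e^{\gamma(W)})\big].$$
This function is strongly convex in $\gamma$, uniformly in $Q$. Suppose that, over the design hull, $\gamma$ minimizes $V(Q,\cdot)$ up to an error $\eta$ and $\gamma'$ minimizes $V(Q',\cdot)$. Then
$$\|\gamma-\gamma'\|^2\lesssim V(Q',\gamma)-V(Q',\gamma')\lesssim\eta+\|Q-Q'\|\,\|\gamma-\gamma'\|,$$
so
$$\|\gamma-\gamma'\|^2\lesssim\eta+\|Q-Q'\|^2.\tag{13}$$

The criterion in (2) is $(n-1)V(Q_n,\gamma)$ plus a regular process on the product of the two hulls. By Lemma 2(i), $g_n$ minimizes $V(Q_n,\cdot)$ up to an error of mean $\lesssim\sqrt{\ell_n/n}$. Let $g_{n,0}$ minimize $V(Q_{n,0},\cdot)$ over $\mathcal G_n$. Lemma 4 and (13) give
$$E\|g_n-g_{n,0}\|\lesssim(\ell_n/n)^{1/4}.$$
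This implies H2, since $\ell_n$ is non-decreasing and $\ell_n^9=o(n)$.

For $m>n$, nestedness and Lemma 4 give $\|Q_{n,0}-Q_{m,0}\|^2\lesssim R(Q_{n,0})-R(Q_{m,0})$. The risks decrease to a limit, so $Q_{n,0}$ converges to some $\bar Q$. By the same argument, the minimizers of $V(\bar Q,\cdot)$ over $\mathcal G_n$ converge to a scheme $\bar g$, which minimizes it over the closure of $\bigcup_n\mathcal G_n$. By (13), $g_{n,0}\to\bar g$. This proves B2.

*Case (i).* On $\mathcal Q_n$, $R(Q)-R(Q_0)$ is bounded above and below by constant multiples of $\|Q-Q_0\|^2$. Hence H3 holds, and so does B3. The efficiency bound differs from $V(Q_0,\cdot)$ by a constant.

*Case (ii).* With $d_n$ dictionary elements, a grid on the simplex gives $\log N(\varepsilon,\mathcal Q_n)\lesssim d_n\log(2+1/\varepsilon)$. Lemma 4 gives $\delta_{n,k}\lesssim2^{k/2}n^{-1/4}$. Thus $\Gamma_n\lesssim n^{-1/4}\sqrt{d_n\log n}\to0$.

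*Case (iii).* Let $e_j$ enumerate the features $\mathbf 1\{a=a'\}\prod_l\cos(\pi k_lw_l)$, and let $E_r$ denote expectation under $g^r$. By the Riemann–Lebesgue lemma, $E_r[he_j]\to0$ for every bounded $h$. Take a subsequence along which the coefficients of $f_{n,0}$ converge coordinatewise, and test against such $h$. This shows that $\operatorname{logit}\bar Q=\sum_j\bar\theta_je_j$ almost everywhere, with $\|\bar\theta\|_1\le M$.

Put $c_j=E_r[(Q_0-\bar Q)e_j]$ and $c_*=\max_j|c_j|$.

Suppose first that $c_*=0$. An integrable function is determined by its cosine coefficients, so $\bar Q=Q_0$ almost everywhere. The Fejér means of $\operatorname{logit}Q_0$ shrink the coefficients $\bar\theta_j$, so they belong to $\operatorname{logit}\mathcal Q_n$. By Hölder continuity, they converge uniformly at rate $m_n^{-\alpha}$ for some $\alpha>0$. Since $\ell_n=O(\log m_n)$, case (i) applies.

Suppose now that $c_*>0$. Then $I=\{j:|c_j|>c_*/2\}$ is finite. Consider the partial derivatives in $\theta$ of $R$ at $Q_{n,0}$, and of $(n-1)^{-1}$ times the criterion (1) at $Q_n$. By B2 and Lemmas 2(i) and 4, they equal $-c_j+o(1)$ and $-c_j+o_P(1)$ respectively, uniformly over the features in use.

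A minimizer over an $\ell^1$-ball at which the gradient is non-zero is supported on the coordinates where the gradient has maximal modulus. So $Q_{n,0}$ for large $n$, and $Q_n$ w.h.p., lie in the fixed submodel with features in $I$, and are minimizers there. The TMLE therefore agrees w.h.p. with one built on that submodel from the same trial. Theorem 1 applies to the latter, with L1 verified as in case (ii). □

*Proof of Theorem 2.* Put $q=0.6-\rho_n$. The $\chi_j$ are centered, so the gradient of $R$ vanishes at $\theta=0$. Hence $Q_{n,0}\equiv q$, $\Psi(Q_{n,0})=\psi_0=0$ and $\|Q_{n,0}-Q_0\|=\sqrt2\rho_n$. The listed assumptions follow. Propositions 1 and 3 give the decomposition, with
$$B_n=\langle T,\beta_n\rangle/\sqrt n+o_P(1).$$

Let $x_i=(\pm\chi_j(W_i))_{j\le m_n}\in\mathbb R^{2m_n}$ and $\zeta_i=A_i(Y_i-q)$. Then $X_i=\zeta_ix_i$ and $T_i=q(1-q)(2A_i-1)x_i$. Put
$$\lambda=\frac{q(1-q)\rho_n}{\sigma_0^2+\rho_n^2},\qquad X_i'=T_i-\lambda X_i,$$
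and note that $\rho_n\lesssim\lambda\lesssim1$.

The vectors $X_i$ and $X_i'$ are multiples of $x_i$ by bounded scalars independent of $W_i$. The product of these scalars has mean zero, and $E\zeta_i^2\gtrsim1$. So Proposition 4 applies. Since $K\ge0$ on $\Delta$,
$$\langle T,\beta_n\rangle=\lambda\langle S,\beta_n\rangle+o_P(\sqrt n)\ge\lambda M_n-o_P(\sqrt n),$$
where $M_n$ is the maximum in (6) for $s=S$.

Let $S_j=\sum_i\zeta_i\chi_j(W_i)$. Orthonormality gives $K\le\|\theta\|_2^2$, so
$$M_n\ge\max_{\|\theta\|_1\le1}\sum_j(S_j\theta_j-n\theta_j^2).$$
If $k$ of the $S_j$ exceed $x\sqrt n$ and $kx\le2\sqrt n$, take $\theta_j=x/(2\sqrt n)$ on those indices. This gives
$$M_n\ge kx^2/4.\tag{14}$$

For $j\ne j'$, $\chi_j(W)$ and $\chi_{j'}(W)$ are independent signs. Given $(\zeta_i)$, the $S_j$ are therefore identically distributed and pairwise independent. Their conditional variance exceeds $c_1^2n$ w.h.p., for an absolute $c_1\in(0,1]$. On that event, the Berry–Esseen theorem gives, for $y>0$,
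$$P(S_j>c_1y\sqrt n\mid\zeta)\ge P(N(0,1)>y)-O(n^{-1/2}).$$

For (i), take $y=\sqrt{(\log n)/2}$. The right side exceeds $n^{-1/3}$ for large $n$. By Chebyshev's inequality, at least $\sqrt n$ of the $S_j$ exceed $c_1y\sqrt n$ w.h.p. Using $x=c_1y$ and $k=\lfloor\sqrt n/x\rfloor$ in (14) gives $M_n\gtrsim\sqrt{n\log n}$, and hence the bound on $B_n$.

If H3 fails, this bound gives $\limsup P(\psi_n^*\le\psi_0)>1/2$, which rules out a standard normal limit. If H3 holds, Theorem 1 applies. If $\rho_n\equiv0.1$, then $B_n\to\infty$ in probability, so the coverage tends to zero.

For (ii), take $y=1$. At least $m_n/10$ of the $S_j$ exceed $c_1\sqrt n$ w.h.p., so $M_n\gtrsim m_n$ by (14). This gives the bound on $B_n$.

The elements of $\mathcal Q_n$ are constant in $w$ on $m'\le2m_n$ intervals of equal length. By a volume bound, a ball of radius $\delta\sqrt{m'}$ in $\mathbb R^{m'}$ meets at most $(C\delta/\varepsilon)^{m'}$ grid cubes of side $\varepsilon\le\delta$. Each cube is an $\varepsilon$-bracket. Hence
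$$J(\delta_{n,k},\mathcal Q_n^k)\lesssim\delta_{n,k}\sqrt{m_n}\lesssim2^{k/2}n^{-1/4}\sqrt{m_n},$$
and $\limsup\Gamma_n\lesssim\sqrt\kappa$. □

### A.2 Useful technical results

**Lemma 1** (finite maxima)**.** *For $\theta=1,\dots,m$, let $(\zeta_i^\theta)_{i\le n}$ be bounded and adapted. Put*
$$N^\theta=\sum_i(\zeta_i^\theta-E_{i-1}\zeta_i^\theta),\qquad V^\theta=\sum_i\{(\zeta_i^\theta)^2+E_{i-1}(\zeta_i^\theta)^2\}.$$
*For every $\lambda>0$,*
$$E\max_\theta(|N^\theta|-2\lambda V^\theta)\le\log(2m)/\lambda .$$
*In particular, $E\max_\theta|N^\theta|\lesssim\{\log(2m)\sum_iE\max_\theta(\zeta_i^\theta)^2\}^{1/2}$.*

*Proof.* We follow Bercu and Touati (2008). Let $\Delta_i$ be the increments of $N^\theta$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives
$$E\exp\Big\{\pm\lambda N^\theta-\frac{\lambda^2}2\sum_i(\Delta_i^2+E_{i-1}\Delta_i^2)\Big\}\le1.$$
The sum is at most $3V^\theta$. Add over $\theta$ and the two signs, and apply Jensen's inequality. Optimizing over $\lambda$ gives the last claim. □

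**Lemma 2** (regular processes on hulls)**.** *Let $\mathbb N$ be regular and let $\mathcal F$ be an $\ell$-hull of $B$-valued functions.*

*(i) $E\sup_{f\in\mathcal F}|\mathbb N(f)|\lesssim\sqrt{n\ell}$.*

*(ii) If $|\varphi_i(x)|\lesssim|x|^2$ and $(\ell/n)^{1/4}\le\delta\le1$, then*
$$E\sup_{f\in\mathcal F,\ \|f\|\le\delta}|\mathbb N(f)|\lesssim\sqrt{n\ell\delta}.$$

*Proof.* For $f=\sum_j\beta_j\phi_j$, let $f_k$ and $f_k'$ be independent averages of $k$ dictionary elements drawn i.i.d. from $\beta$. Write $\mathsf E$ for expectation over these draws only. Uniformly in $w$ and $\beta$, we have $\mathsf E|f_k(w)-f(w)|^4\lesssim k^{-2}$. In particular, $\mathsf E\,\mathbb N(f_k)\to\mathbb N(f)$ as $k\to\infty$. Moreover,
$$\mathsf E\,\mathbb N(f_{2k})-\mathsf E\,\mathbb N(f_k)=\mathsf E\Big[\mathbb N\Big(\frac{f_k+f_k'}2\Big)-\frac{\mathbb N(f_k)+\mathbb N(f_k')}2\Big].$$

The expression in brackets is one of at most $e^{2k\ell}$ martingales $N^\theta$, and this family does not depend on $\beta$. By Taylor's formula, $|\zeta_i^\theta|\lesssim|f_k-f_k'|^2(W_i)$. Hence $\mathsf EV^\theta\lesssim n/k^2$. Uniformly in $\beta$, the last display is therefore at most
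$$\max_\theta(|N^\theta|-2\lambda V^\theta)+C\lambda n/k^2$$
in absolute value. By Lemma 1 with the best $\lambda$, this has mean $\lesssim\sqrt{n\ell/k}$. Summing over $k,2k,4k,\dots$ gives
$$E\sup_\beta|\mathbb N(f)-\mathsf E\,\mathbb N(f_k)|\lesssim\sqrt{n\ell/k}.\tag{15}$$

For (i), take $k=1$ and bound $\max_j|\mathbb N(\phi_j)|$ by Lemma 1.

For (ii), take $k=\lceil1/\delta\rceil$ and apply Lemma 1 to the at most $e^{k\ell}$ martingales $\mathbb N(f_k)$. For these,
$$\mathsf EV^\theta\lesssim n(\|f\|_n^2+\|f\|^2+k^{-2}).$$
By (i), $E\sup_{\|f\|\le\delta}\|f\|_n^2\lesssim\delta^2+\sqrt{\ell/n}\lesssim\delta^2$. Thus
$$E\sup_{\|f\|\le\delta}|\mathsf E\,\mathbb N(f_k)|\lesssim\inf_{\lambda>0}(k\ell/\lambda+\lambda n\delta^2)\lesssim\sqrt{n\ell\delta}.$$
Adding (15) finishes the proof. □

**Lemma 3** (bracketing)**.** *If $\mathbb N$ is regular and $J:=J(\delta,\mathcal F)\le\sqrt n\,\delta^2$, then*
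$$E\sup\{|\mathbb N(f)-\mathbb N(f')|:f,f'\in\mathcal F,\ \|f-f'\|\le\delta\}\lesssim\sqrt n\,J.$$

*Proof.* We use the bounded case of Proposition A.2 of van Handel (2011); see also Lemmas 5 and 7 of ZCL. It reads as follows. Consider a uniformly bounded family of adapted sequences with $\sum_iE_{i-1}(\zeta_i^\theta)^2\le n\delta^2$. Suppose that, for each $\varepsilon$, it is covered by $N(\varepsilon)$ adapted brackets $[l_i,u_i]_{i\le n}$ with $\sum_iE_{i-1}(u_i-l_i)^2\le n\varepsilon^2$. Then, for a constant $C$ depending only on the uniform bound,
$$P\big(\sup_\theta N^\theta\ge\alpha\big)\le2\exp\{-\alpha^2/(Cxn\delta^2)\}$$
whenever $x\ge1$ and $C\sqrt{xn}\int_0^\delta\sqrt{\log N(\varepsilon)}\,d\varepsilon\le\alpha\le xn\delta^2$.

A bracket $[l,u]$ for $f$, clipped to $B$, gives the bracket $\varphi_i(l(W_i))\pm C|u-l|(W_i)$ for $\varphi_i(f(W_i))$. So a small constant multiple of $\varphi_i(f(W_i))-\varphi_i(f'(W_i))$ satisfies the hypotheses, with $N(\varepsilon)=N(\varepsilon,\mathcal F)^2$.

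Take $\alpha=x\sqrt nJ$, which is admissible for all $x$ above a constant. Since $J\ge\delta$, the probability is at most $2e^{-x/C}$. Integrate over $x$. □

**Lemma 4** (rate on hulls)**.** *If $L=L^{\rm kl}$ and $\operatorname{logit}\mathcal Q_n$ is an $\ell_n$-hull, then $K(\beta)\gtrsim\|u_\beta\|^2$ on $\Delta$, and*
$$E\|Q_n-Q_{n,0}\|^2\le E\|u_{\beta_n}\|^2\lesssim\sqrt{\ell_n/n}.$$

*Proof.* The second derivative of $x\mapsto\log(1+e^x)$ is bounded below on bounded sets. The first claim follows from this and from first-order optimality of $f_{n,0}$ over the hull. For the second, (1) gives $(n-1)K(\beta_n)\le2\sup_{\mathcal Q_n}|\mathbb L|$, and Lemma 2(i) applies. □
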